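# The Space Complexity of Subspace Approximation in a Stream, for Losses of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Points $a_1,\dots,a_n\in\mathbb R^d$ receive coordinate-wise insertions and deletions. After one pass we must output a $k$-dimensional subspace $F$ that minimizes $\sum_i M(\mathrm{dist}(F,a_i))$ up to a factor $1+\epsilon$. We show that the memory needed is

$$\tilde\Theta\Big(d\cdot\min\Big\{n,\ \frac k\epsilon\,\Gamma_M(n/k)\Big\}\Big),\qquad \Gamma_M(N)=\sup_{0<x\le y}\frac{x^2}{y^2}\min\Big\{N,\frac{M(y)}{M(x)}\Big\}.$$

This holds for every loss such that $M(t^{1/p})$ is concave for some $p$ and $M(\lambda x)\ge 2M(x)$ for some $\lambda$, in the worst case over the unit of distance. We assume polynomially bounded integer entries, $\epsilon$ and $k/n$ below a constant, and $d\ge\mathrm{poly}(k\log(nd)/\epsilon)$. For $M(x)=x^p$ with $p>2$, the answer is $\tilde\Theta(d\min\{n,k^{2/p}n^{1-2/p}/\epsilon\})$.

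The upper bound is an oblivious linear sketch, with decoding time $2^{\mathrm{poly}(k\log(nd)/\epsilon)}$. The lower bound applies to all algorithms, linear or not. With a second pass, the product of $d$ and $\Gamma_M$ can be replaced by a sum.

## 1 Introduction

Subspace approximation asks for a $k$-dimensional subspace $F$ minimizing
$$\mathrm{cost}(F)=\sum_i M(\mathrm{dist}(F,a_i)),$$
where the $a_i$ are the rows of $A\in\mathbb R^{n\times d}$. The loss $M(x)=x^2$ gives PCA. Slower growth discounts outliers, while faster growth insists that no point be fitted badly.

Levin, Sevekari and Woodruff [13] stated the problem for general $M$ and solved the case $M(x)=x$ in a turnstile stream, using $d\,\mathrm{poly}(k\log(nd)/\epsilon)$ space. They built on the offline algorithms of [8]. For $M(x)=x^2$, the leading term of the space is $dk/\epsilon$ [4, 20]. Later turnstile samplers treat the exponents $1$ and $2$ for subspace approximation [16], and exponents between them for regression [17].

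If whole points arrive one at a time, coresets give polylogarithmic dependence on $n$ for every fixed power $p\ge1$; see [15] for recent bounds. For coordinate updates, we know of no published tight bound for a superquadratic loss.

**Our Contributions.** We determine how the space depends on the loss, in the regime $k\ll d$ that motivates [13]. For the losses of Definition 2.1, the answer is governed by $\Gamma_M$, which measures how much faster than $x^2$ the loss can grow. Under the assumptions in the abstract, and below the trivial bound $nd$, we obtain:

| Loss | $\Gamma_M(N)$ | One-pass space, up to polylogarithmic factors |
|---|---|---|
| $x^p$ with $p>2$ | $N^{1-2/p}$ | $d\,k^{2/p}n^{1-2/p}/\epsilon$ |
| $x+x^4$ | $\Theta(\sqrt N)$ | $d\sqrt{kn}/\epsilon$ |
| Huber, or $x^q$ with $0<q\le2$ | $1$ | $dk/\epsilon$ |

In particular, such a loss admits the space bound of [13] at every scale exactly when $\Gamma_M(N)$ is polylogarithmic in $N$.

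For sums of functions of scalars, the threshold at quadratic growth and the exponent $1-2/p$ are classical [3, 5, 6, 10]. The function $\Gamma_M$ is a quantitative relative of the slow-jumping condition of [5]. What must be determined here is how that growth interacts with $d$, $k$ and $\epsilon$. For example, the dependence on $k$ turns out to be sublinear when $p>2$.

*Streaming Model.* An update adds an integer to one entry of $A$. We count the bits stored while the stream is read, including random seeds. Each update takes $\mathrm{poly}(k\log(nd)/\epsilon)$ time. Two passes reduce the space to $\tilde O(dk/\epsilon)+\Gamma_M(n/k)\,\mathrm{poly}(k\log(nd)/\epsilon)$. Thus, for fixed $k$, small fixed $\epsilon$ and $p>2$, one pass needs about $d\cdot n^{1-2/p}$ bits, whereas about $d+n^{1-2/p}$ bits suffice for two.

*Distributed Model.* In the arbitrary partition model, $A$ is the sum of matrices held by $s\ge2$ machines. Each machine can send its sketch to a coordinator in one round. Our lower bound applies to the worst-case message length of each machine in any one-round protocol.

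We do not settle the case of small $d$ or large approximation factors. Our decoder evaluates $M$ as a black box, and it is slower than the decoder of [13] for $M(x)=x$.

## 2 Notation and Terminology

Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $C_{*i}$ is column $i$ of $C$. We assume $k<\min(n,d)$ and that $\epsilon$ is below a small constant. The optimal cost is $\Delta^*$. A subspace of dimension less than $k$ may be extended arbitrarily.

**Definition 2.1** (Losses). *For $p\ge2$, a loss is $p$-concave if $M(x)=g(x^p)$, where $g$ is continuous, concave, nondecreasing, not identically zero, and $g(0)=0$. It is admissible if also, for some $\lambda\ge2$,*
$$M(x/\lambda)\le M(x)/2\qquad\text{for all }x>0.\tag{1}$$

Concavity gives $M(tx)\le t^pM(x)$ for $t\ge1$, and hence
$$M(x+\epsilon x')\le(1+\epsilon)^p\big(M(x)+M(x')\big).\tag{2}$$

The final entries of $A$ are integers of absolute value at most $J$. We write
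$$L=\lceil\log_2(ndJ\lambda/\epsilon)\rceil,\qquad \Gamma=\Gamma_M(n/k)\ge1 .$$
Constants may depend on $p$, and in Section 6 also on $\lambda$. "With high probability" means with failure probability $2^{-CL}$, for a constant $C$ as large as needed.

The upper bound uses $\Gamma$ only through the next lemma.

**Lemma 2.1.** *For $y>0$ and $y_1,\dots,y_n\ge0$,*
$$\sum_j\min\{1,y_j^2/y^2\}\le\Gamma\Big(k+\frac{\sum_jM(y_j)}{M(y)}\Big).$$

*Proof.* If $y_j\le y$, the definition of $\Gamma$ gives $y_j^2/y^2\le\Gamma\max\{k/n,\,M(y_j)/M(y)\}$. Otherwise $1\le M(y_j)/M(y)$. Sum over $j$. $\square$

We use a version of the Indyk–Woodruff sketch [10], applied to whole rows as in [13].

**Definition 2.2** (Layered sketch with $m$ buckets). *Let $\ell_0=\Theta(L^2)$. Give row $i$ a uniform multiple $\omega_i$ of $2^{-\ell_0}$ in $(0,1]$. Level $\ell\in\{0,\dots,\ell_0\}$ contains the rows with $\omega_i\le2^{-\ell}$ and has $\Theta(L)$ independent tables. Each table hashes these rows into $m$ buckets and sums each bucket with random signs. All hash functions, including $\omega$ and the signs, are $\Theta(L)$-wise independent.*

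**Fact 2.1** (Moments). *Let $q$ be an even integer.*

1. *[18] Independent mean-zero vectors with $\|X_i\|\le b$ satisfy $(\mathbb E\|\sum X_i\|^q)^{1/q}=O\big((q\sum\mathbb E\|X_i\|^2)^{1/2}+qb\big)$.*
2. *[9] A degree-two polynomial $Y$ in independent signs, with vector coefficients, satisfies $(\mathbb E\|Y\|^q)^{1/q}=O(q)(\mathbb E\|Y\|^2)^{1/2}$.*

These moments are unchanged under $2q$-wise independence. We take $q=\Theta(L)$ and apply Markov's inequality. In particular, with high probability a sum of such independent variables in $[0,b]$ is at most twice its mean plus $O(Lb)$.

**Fact 2.2** (Subspace embedding [7]). *A scaled sign matrix with target dimension $O(k\log(1/\delta)/\epsilon^2)$ and $O(k+\log(1/\delta))$-wise independent entries preserves all norms in a fixed $(k+1)$-dimensional subspace within $1\pm\epsilon$, with probability $1-\delta$.*

## 3 Algorithm Overview

Like [13], we show that a few noisy rows span a good subspace, and then search within their span. For a tight bound we must know how much noise each row can tolerate.

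Section 4.1 obtains these tolerances from one minimization problem. We smooth the cost and reward the smoothing in two ways. A log-determinant term, as in Lewis weights [14] and their extension to general losses [11], divides an error budget equally among the $k$ directions. This alone demands too much accuracy from the few most expensive rows, and would give $kn^{1-2/p}$ in place of $k^{2/p}n^{1-2/p}$. We therefore add a small linear tilt, which lets every row absorb relative noise $\sqrt\epsilon$. The optimality conditions then supply both a linear estimator and its noise tolerances.

Sections 4.2 and 4.3 implement this estimator on the sketch, by iterative refinement with fresh sketches. This is done only in the analysis. It shows that a good solution uses just $\tilde O(k/\epsilon)$ sketch rows, however large $\Gamma$ is. There are then few enough candidates to evaluate them all with a second sketch, whose size is only polylogarithmic in $d$ (Section 5).

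---

**Algorithm 1** LOSSAPPROX

**Input:** $A$ as a stream. **Output:** a subspace of dimension at most $k$.

1. $Q\leftarrow$ an $O(k)\times n$ sign matrix.
2. $Z\leftarrow Q$ stacked on $\Theta(L^2)$ independent layered sketches with $\Theta(\Gamma kL^6/\epsilon)$ buckets.
3. For $t=1,\dots,\mathrm{poly}(kL/\epsilon)$, draw a scaled $d\times O(kL/\epsilon^2)$ sign matrix $S_t$ and a layered sketch $H_t$ with $\Theta(\Gamma kL/\epsilon^4)$ buckets.
4. Maintain $ZA$, and all $ZAS_t$ and $H_tAS_t$.
5. If $\mathrm{rank}(QA)\le k$, return $\mathrm{RowSpan}(QA)$.
6. For each $X\in\mathcal X$ (Section 5.1), estimate the cost of $\mathrm{RowSpan}(XZA)$ by Lemma 5.3.
7. Return the subspace with the smallest estimate.

---

**Theorem 3.1** (Upper bound). *Let $M$ be $p$-concave and satisfy (1) for $x\le J\sqrt d$. A one-pass linear sketch of*
$$O(d\,\Gamma kL^{12}/\epsilon)+\Gamma\,\mathrm{poly}(kL/\epsilon)$$
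*bits finds a $(1+\epsilon)$-approximate subspace with probability $0.9$. Its update time is $\mathrm{poly}(kL/\epsilon)$. Decoding uses $2^{\mathrm{poly}(kL/\epsilon)}$ operations and evaluations of $M$. With two passes, the factor $\Gamma$ can be removed from the first term.*

*Proof.* By Fact 2.2, with probability $0.99$ we have $\mathrm{rank}(QA)\ge\min\{\mathrm{rank}(A),k+1\}$. So line 5 handles exactly the case $\Delta^*=0$.

Otherwise, by Theorem 4.1 and Lemma 5.1, some candidate costs $(1+O(\epsilon))\Delta^*$ with probability $0.98$. By Lemma 5.3, all candidates are estimated within $1\pm O(\epsilon)$ with probability $0.99$. Rescale $\epsilon$.

The matrix $Z$ has $O(\Gamma kL^{11}/\epsilon)$ rows. Postponing the scaling of $S_t$, every counter can be kept modulo an $O(L)$-bit number. Seeds take $\mathrm{poly}(kL/\epsilon)$ bits, and an update changes $\mathrm{poly}(kL/\epsilon)$ counters.

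Line 6 uses only $ZAS_t$ and $H_tAS_t$. With two passes, we store these and $QA$ in the first pass and select $X$. In the second pass we compute the $O(kL^8/\epsilon)$ rows of $ZA$ that $X$ uses. $\square$

**Theorem 3.2** (Lower bound). *For each admissible $M$ there is a constant $C$ with the following property. Let $\epsilon\le1/C$, $n\ge Ck$ and $d\ge2k+C(1/\epsilon+\log n)$. Alice and Bob hold integer matrices with entries bounded by $\mathrm{poly}(nd/\epsilon)$, whose sum is $A$. There is a scale $\sigma>0$ such that, if one message from Alice lets Bob find a $(1+\epsilon)$-approximate subspace for the loss $x\mapsto M(\sigma x)$ with probability $2/3$, then the message needs*
$$\Omega\big(d\min\{n,\Gamma k/\epsilon\}\big)$$
*bits, even with shared randomness.*

The state of a one-pass algorithm is such a message. Rescaling a loss changes none of $p$, $\lambda$ and $\Gamma$, and for a power it does not change the problem at all. Since one can also store $A$ itself, the two theorems match within $\mathrm{poly}(L)$ once $d\ge\mathrm{poly}(kL/\epsilon)$.

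## 4 A Small Spanning Set

In Sections 4 and 5 we assume $\mathrm{rank}(A)>k$.

**Theorem 4.1.** *With probability $0.98$, the span of some $m_0=O(kL^8/\epsilon)$ rows of $ZA$ contains a subspace of dimension at most $k$ and cost $(1+O(\epsilon))\Delta^*$.*

Fix an optimal subspace $F^*$ and let $r=\max_i\mathrm{dist}(F^*,a_i)$. Some minor of $A$ of order $k+1$ is a nonzero integer, so the top $k+1$ singular values have product at least one. Therefore
$$2^{-O(kL)}\le r\le J\sqrt d.\tag{3}$$
Define
$$x_0=r\lambda^{-\lceil\log_2(n/\epsilon)\rceil},\qquad \zeta=\epsilon x_0,\qquad \theta=\frac{\epsilon\Delta^*}{kL^2},\qquad \bar M(x)=M(x)+\frac{\epsilon\Delta^*}{n}\cdot\frac{x^2}{r^2}.$$
Then $r/\zeta=2^{O(L^2)}$, and (1) gives $n\bar M(x_0)\le2\epsilon\Delta^*$.

The loss $\bar M$ is $p$-concave. Since $\bar M(y)/\bar M(x)\le\max\{M(y)/M(x),\,y^2/x^2\}$, Lemma 2.1 holds for $\bar M$ with the same $\Gamma$.

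### 4.1 Noise Tolerances

**Lemma 4.2.** *There are a matrix $U\in\mathbb R^{n\times k}$ with orthonormal columns and rows $u_i$, a matrix $T\in\mathbb R^{k\times n}$ with $TU=I$, and numbers $0\le e_i\le R_i$, for which the following hold. Put*
$$V=TA,\qquad P=UT,\qquad h_i=\bar M(R_i)/\theta,\qquad s_i^2=R_i^2(\epsilon+1/h_i).$$

*(a) We have $\|a_i-u_iV\|\le R_i$, $\ \zeta\le R_i\le O(r\sqrt{n/\epsilon})$, and $\sum_ih_i=O(kL^2/\epsilon)$.*

*(b) For all $j$, $\sum_iP_{ji}^2s_i^2=O(e_j^2)$. For all $i,j$, $|P_{ji}|=O(e_jh_i/R_i)$.*

*(c) If $\|u_jW\|\le e_j/2$ for every $j$, then $\mathrm{RowSpan}(V+W)$ costs $(1+O(\epsilon))\Delta^*$.*

Informally, the estimator $T$ tolerates independent noise of size about $s_i$ in row $i$.

*Proof.* Write the projection of $A$ onto $F^*$ as $UV^*$, where $U$ has $k$ orthonormal columns. For variables $V\in\mathbb R^{k\times d}$, $C\in\mathbb R^{k\times n}$ and positive definite $K\in\mathbb R^{k\times k}$, set
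$$E_i=a_i-u_iV,\qquad e_i^2=\|u_iC\|^2+u_iKu_i^{\mathsf T},\qquad R_i^2=\|E_i\|^2+e_i^2+\zeta^2,$$
$$\rho_i=R_i-\sqrt\epsilon\,u_iC_{*i}.$$
We have $|u_iC_{*i}|\le e_i$. Cauchy–Schwarz gives $\sqrt{1-\epsilon}\,\|E_i\|+\sqrt\epsilon\,e_i\le R_i$. Thus
$$\rho_i=(1\pm\sqrt\epsilon)R_i,\qquad \rho_i\ge\sqrt{1-\epsilon}\,\|E_i\|.\tag{4}$$
We minimize
$$\Psi=\Lambda-\frac\theta2\ln\det(K/\zeta^2),\qquad\text{where }\Lambda=\sum_i\bar M(\rho_i).$$

*The value of the minimum.* At $(V,C,K)=(V^*,0,\zeta^2I)$ we have $\rho_i\le\mathrm{dist}(F^*,a_i)+2\zeta$. By (2), $\Psi\le(1+O(\epsilon))\Delta^*$ there.

At every point, the quadratic part of $\bar M$ gives
$$\|A-UV\|_F^2+\|C\|_F^2+\mathrm{tr}K\ \le\ \sum_iR_i^2\ \le\ \frac{4nr^2\Lambda}{\epsilon\Delta^*}.\tag{5}$$
Bounding each eigenvalue of $K$ by its trace, we get
$$\frac\theta2\ln\det(K/\zeta^2)\le\frac{\theta k}2\Big(O(L^2)+\ln\frac\Lambda{\Delta^*}\Big)\le O(\epsilon)\Delta^*+\epsilon\Lambda .$$
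So $\Psi\ge(1-\epsilon)\Lambda-O(\epsilon)\Delta^*$. On a sublevel set of $\Psi$, all variables are therefore bounded, and $\det K$ is bounded away from zero. Hence a minimizer exists, and it has $\Lambda\le(1+O(\epsilon))\Delta^*$.

Fix this minimizer. Part (a) follows from (4) and (5).

*Optimality conditions.* By concavity and strict monotonicity, there are $c_i>0$ with
$$\bar M(x)\le\bar M(\rho_i)+c_i(x^p-\rho_i^p)\qquad\text{for all }x\ge0.\tag{6}$$
Taking $x=0$ shows that $c_i\rho_i^p\le\bar M(\rho_i)$. Put
$$w_i=pc_i\rho_i^{p-1}/R_i,\qquad G=\sum_iw_iu_i^{\mathsf T}u_i .$$
Then $G$ is invertible and $w_iR_i^2=O(\theta h_i)$.

By (6), our point also minimizes the smooth function $\sum_ic_i\rho_i^p-\frac\theta2\ln\det K$. Differentiating in $V$, $K$ and $C$ gives
$$\sum_iw_iu_i^{\mathsf T}E_i=0,\qquad K=\theta G^{-1},\qquad GC_{*i}=\sqrt\epsilon\,w_iR_iu_i^{\mathsf T}.\tag{7}$$

Define $T_{*i}=w_iG^{-1}u_i^{\mathsf T}$. Then $TU=I$, and the first equation in (7) gives $V=TA$. The other two give
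$$e_j^2=\sum_iP_{ji}^2\big(\epsilon R_i^2+\theta/w_i\big).$$
Since $\theta/w_i=\Omega(R_i^2/h_i)$, this proves the first claim of (b). For the second,
$$|P_{ji}|=\frac{w_i}\theta\,|u_jKu_i^{\mathsf T}|\le\frac{w_i}\theta\,e_je_i=O(e_jh_i/R_i).$$

*Stability.* Since $w_iu_iG^{-1}u_i^{\mathsf T}\le1$, equation (7) yields
$$\sum_jw_je_j^2=\mathrm{tr}(GK)+\sum_iC_{*i}^{\mathsf T}GC_{*i}\le\theta k+\epsilon\sum_iw_iR_i^2=O(\epsilon)\Delta^*.\tag{8}$$

Replace $V$ by $V+W$, keep $C$ and $K$, and call the new values $\rho_j'$. Along this segment, $R_j$ changes by at most half its value. So the Hessian of $\rho_j^p$, as a function of $E_j$, has norm $O(R_j^{p-2})$. Taylor's theorem gives
$$c_j\big((\rho_j')^p-\rho_j^p\big)\le-w_j\langle E_j,u_jW\rangle+O(w_je_j^2).$$
The linear terms sum to zero by (7). By (6) and (8), $\sum_j\bar M(\rho_j')\le(1+O(\epsilon))\Delta^*$. Finally, (4) gives $\|a_j-u_j(V+W)\|\le\rho_j'/\sqrt{1-\epsilon}$, which proves (c). $\square$

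### 4.2 Noisy Row Sampling

**Lemma 4.3.** *Let $B$ be a fixed matrix whose rows satisfy $\|B_i\|\le\beta R_i$. Let $H$ be a layered sketch with $m=\Theta(\Gamma kL^6/\epsilon)$ buckets. With high probability there is $\hat T\in\mathbb R^{k\times n}$, whose rows lie in the span of $O(kL^6/\epsilon)$ rows of $H$, such that*
$$\|u_j(\hat T-T)B\|\le\beta e_j/4\qquad\text{for all }j.$$

*Proof.* Let $\kappa=c/L^2$ for a small constant $c$. Let $\pi_i$ be the least power of two that is at least $\min\{1,h_i/\kappa^2\}$. Since $R_i\ge\zeta$, we have $\pi_i\ge2^{-O(L^2)}$, so $H$ has a level of rate $\pi_i$.

Call row $i$ *selected*, and write $\xi_i=1$, if $\omega_i\le\pi_i$. Otherwise put $\xi_i=0$. By Lemma 4.2(a), with high probability $O(kL^6/\epsilon)$ rows are selected.

We will use two bounds:
$$R_i^2/\pi_i\le\kappa^2s_i^2\ \text{ if }\pi_i<1,\qquad\qquad P_{ji}^2s_i^2/\pi_i=O(e_j^2)\ \text{ for all }i,j.\tag{9}$$
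The first holds because $\pi_i<1$ implies $\pi_i\ge h_i/\kappa^2$. The second follows from the first part of Lemma 4.2(b) if $\pi_i=1$. If $\pi_i<1$, then $s_i^2\le2R_i^2/h_i$, and the second part gives the bound $O(e_j^2h_i/\pi_i)=O(e_j^2)$.

*Every selected row has a quiet bucket.* Put $\nu_i^2=\kappa^2\pi_is_i^2$ and $\bar h=\sum_lh_l$. Applying Lemma 2.1 to $\bar M$ at $y=R_i$,
$$\begin{aligned}\pi_i\sum_l\min\{1,R_l^2/\nu_i^2\}
&\le\Big(\pi_i+\frac1{\kappa^2(\epsilon+1/h_i)}\Big)\,\Gamma\Big(k+\frac{\bar h}{h_i}\Big)\\
&=O\Big(\frac{\Gamma(k/\epsilon+\bar h)}{\kappa^2}\Big)\le\frac m{10}.\end{aligned}$$
Here we used $\pi_i\le\min\{1,2h_i/\kappa^2\}$.

So with high probability, the sum of $\min\{1,R_l^2/\nu_i^2\}$ over the rows in the level of rate $\pi_i$ is at most $m/2$. Consider the other rows in the bucket of a selected row $i$. By Markov's inequality, in each table of that level they satisfy
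$$\sum_{l\ne i\text{ in the bucket}}R_l^2\le\nu_i^2$$
with probability at least $1/2$. With high probability, every selected row has such a table. Choose the first one. This choice does not depend on the signs.

Let $z_i$ be the corresponding row of $H$, signed so that its $i$-th entry is $1$. Define
$$\hat T=\sum_{i\text{ selected}}T_{*i}z_i/\pi_i.$$
Then
$$u_j(\hat T-T)B=\sum_i\Big(\frac{\xi_i}{\pi_i}-1\Big)P_{ji}B_i+\sum_{i\text{ selected}}\frac{P_{ji}}{\pi_i}\,(z_iB-B_i).\tag{10}$$

*Sampling error.* Only rows with $\pi_i<1$ contribute to the first sum. By (9) and Lemma 4.2(b), its terms have norm $O(\beta\kappa e_j)$ and total variance $O(\beta^2\kappa^2e_j^2)$. By Fact 2.1, its norm is $O(L\beta\kappa e_j)$ with high probability.

*Collision error.* Condition on everything except the signs. The second sum is a homogeneous polynomial of degree two in them, and each monomial occurs at most twice. Its second moment is therefore at most
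$$2\beta^2\sum_i\xi_i\frac{P_{ji}^2\nu_i^2}{\pi_i^2}=2\beta^2\kappa^2\sum_i\xi_i\frac{P_{ji}^2s_i^2}{\pi_i}.$$
Over the choice of $\omega$, the last sum has mean $O(e_j^2)$, and by (9) its terms are $O(e_j^2)$. So it is $O(Le_j^2)$ with high probability. Fact 2.1 now bounds the collision error by $O(L^{3/2}\beta\kappa e_j)$.

For small $c$, the two errors total at most $\beta e_j/4$. Take a union bound over $j$. $\square$

### 4.3 Bootstrapping

*Proof of Theorem 4.1.* With probability $0.99$, the scaled matrix $Q$ embeds the column space of $U$ with constant distortion. Start from $V_0=(QU)^+QA$, where $+$ denotes the pseudoinverse, and write $W_t=V_t-V$.

We have $W_0=(QU)^+Q(A-UV)$. By Lemma 4.2(a),
$$\|u_jW_0\|\le\mathrm{poly}(n/\epsilon)\,r\le\beta_0R_j,\qquad \beta_0=2^{O(L^2)}.$$

Suppose that $\|u_jW_t\|\le\beta_tR_j$ for all $j$. The matrix $B=A-UV_t$ has row norms at most $(1+\beta_t)R_j$, and $TB=-W_t$. Apply Lemma 4.3 with the next layered sketch in $Z$, which is independent of $B$. Set
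$$V_{t+1}=V_t+\hat TB=(I-\hat TU)V_t+\hat TA .$$
Its rows lie in the span of the rows of $V_t$ and $O(kL^6/\epsilon)$ further rows of $ZA$. Moreover $W_{t+1}=(\hat T-T)B$, so
$$\|u_jW_{t+1}\|\le(1+\beta_t)e_j/4.$$

As $e_j\le R_j$, we may take $\beta_{t+1}=(1+\beta_t)/4$. After $O(L^2)$ rounds we have $\beta_t\le1$. One more round meets the hypothesis of Lemma 4.2(c). $\square$

## 5 $(1+\epsilon)$-Approximation

### 5.1 The Candidates

Let $\mathcal X$ be the set of integer matrices with $k$ rows, one column for each row of $Z$, at most $m_0$ nonzero columns, and entries bounded by $2^{O(m_0L)}$. Then $\log|\mathcal X|=\mathrm{poly}(kL/\epsilon)$.

**Lemma 5.1.** *On the event of Theorem 4.1, some $X\in\mathcal X$ has $\mathrm{cost}(\mathrm{RowSpan}(XZA))\le(1+O(\epsilon))\Delta^*$.*

*Proof.* Take a maximal independent subset of the $m_0$ rows. These are integer vectors with entries at most $nJ$ in absolute value. Their Gram determinant is at least one, so their least singular value is at least $2^{-O(m_0L)}$. An orthonormal basis of the good subspace therefore has coefficients at most $2^{O(m_0L)}$ in terms of these rows.

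By (3), $\zeta\ge2^{-O(kL+L^2)}$. Rounding the coefficients to $O(kL+L^2)$ binary places thus increases the distance of each $a_i$ by at most $\zeta$. By (2), the cost remains $(1+O(\epsilon))\Delta^*$. Clear denominators. $\square$

### 5.2 Estimating Costs

The next lemma is a form of precision sampling [1].

**Lemma 5.2.** *Let $B$ be fixed, with row norms $y_i$, and suppose we are given $\Lambda\ge\sum_iM(y_i)$. From a layered sketch of $B$ with $m=\Theta(\Gamma kL/\epsilon^4)$ buckets, we can estimate $\sum_iM(y_i)$ within $O(\epsilon)\Lambda$ with probability $0.9$.*

*Proof.* Put $\tau=\epsilon^2\Lambda$, and define the nondecreasing functions
$$f_i(y)=\begin{cases}\max\{M(y),\tau\}&\text{if }M(y)\ge\omega_i\tau,\\0&\text{otherwise.}\end{cases}$$
For fixed $y$, the mean of $f_i(y)$ is within $\tau2^{-\ell_0}$ of $M(y)$, and its variance is at most $\tau M(y)$. By Chebyshev's inequality, with probability $0.95$ both $\sum_if_i((1-\epsilon)y_i)$ and $\sum_if_i(y_i/(1-\epsilon))$ are within $O(\epsilon)\Lambda$ of $\sum_iM(y_i)$.

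Let $b_i$ be least with $M(b_i)=\omega_i\tau$. If there is no such number, then $f_i\equiv0$ and we ignore row $i$.

The last level containing $i$ has rate at most $2\omega_i$. Given $\omega_i$, Lemma 2.1 bounds the expected sum of $\min\{1,y_l^2/(\epsilon b_i)^2\}$ over the other rows of that level by
$$\frac{2\omega_i\Gamma}{\epsilon^2}\Big(k+\frac\Lambda{\omega_i\tau}\Big)=O(\Gamma k/\epsilon^4).$$
So with high probability this sum is at most $m/10$.

In one table, the other rows then contribute norm more than $\epsilon b_i$ to the bucket of $i$ with probability at most $1/10$. This follows from a union bound for rows longer than $\epsilon b_i$, and Chebyshev's inequality for the rest. Hence the median $\hat y_i$ of the bucket norms satisfies $|\hat y_i-y_i|\le\epsilon b_i$ for all $i$, with high probability.

Since $f_i$ vanishes below $b_i$,
$$f_i((1-\epsilon)y_i)\le f_i(\hat y_i)\le f_i(y_i/(1-\epsilon)).$$
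Output $\sum_if_i(\hat y_i)$. $\square$

**Lemma 5.3.** *With probability $0.99$, the matrices $ZAS_t$ and $H_tAS_t$ yield $(1\pm O(\epsilon))$-estimates of the costs of all candidates.*

*Proof.* Condition on $Z$ and fix $F=\mathrm{RowSpan}(XZA)$. Apply Fact 2.2 to each space $\mathrm{span}(F,a_i)$. With high probability,
$$\mathrm{dist}(FS_t,a_iS_t)=(1\pm\epsilon)\,\mathrm{dist}(F,a_i)\qquad\text{for all }i.$$

We know $FS_t$ from $XZAS_t$. As in [13], we project after the stream has ended: multiplying $H_tAS_t$ on the right by the projection away from $FS_t$ gives a layered sketch of the residuals.

Thus, given $\Lambda\ge2\,\mathrm{cost}(F)$, Lemma 5.2 estimates $\mathrm{cost}(F)$ within $O(\epsilon)\Lambda$ with probability $0.8$. Taking the median over $t$ reduces the failure probability to $2^{-\mathrm{poly}(kL/\epsilon)}$.

Start from $\Lambda=2nM(J\sqrt d)$, and halve $\Lambda$ while the estimate is below $\Lambda/8$. This preserves $\Lambda\ge2\,\mathrm{cost}(F)$ and stops with $\Lambda=O(\mathrm{cost}(F))$. Since $\mathrm{cost}(F)\ge M(r)$, equation (3) shows that there are $O(kL)$ steps. Take a union bound over all steps and candidates. $\square$

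## 6 Lower Bound

We hide $k$ vectors in Gaussian noise, as is done against linear sketches in [2, 19]. To handle arbitrary messages, we give Alice only a uniformly random mask.

### 6.1 An Information Inequality

The next proof uses the submodularity argument behind the Kaimanovich–Vershik entropy inequality [12]. Information is measured in nats.

**Lemma 6.1.** *Let $X$ be a uniform matrix over $\mathbb R/q\mathbb Z$, and let $\Pi$ be an $S$-bit function of $X$. Let $G_1,\dots,G_t$ be centered Gaussian matrices with sum $G$. Let $Y_\tau$ have the law of $\sqrt b\,G_\tau$, where $b\ge1$. If $X$ and all the $G_\tau$ and $Y_\tau$ are independent, then*
$$\sum_\tau I(Y_\tau;\ \Pi,\,X+G+Y_\tau)\le2bS,$$
*where sums involving $X$ are taken modulo $q$.*

*Proof.* For noise $N$ independent of $X$, put $\iota(N)=H(\Pi\mid X+N)\in[0,S]$. Let $N$ and $N'$ be independent. Since $X$ is uniform, $X+N+N'$ is independent of $N$. Therefore
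$$\iota(N+N')-\iota(N')=I(N;\ \Pi,\,X+N+N').$$
This increment is nonnegative. By data processing, it can only decrease when further independent noise is added to $N'$.

Put $\delta_\tau=\iota(G)-\iota(G-G_\tau)$. It is at most the increment from adding $G_\tau$ to $G_1+\dots+G_{\tau-1}$. Telescoping gives $\sum_\tau\delta_\tau\le S$.

Now split $Y_\tau$ into $\lceil b\rceil$ independent, identically distributed Gaussian pieces, and add them to $G$ one at a time. Each piece can be completed, with independent noise, to a copy of $G_\tau$. So each increment is at most $\delta_\tau$, and the total is at most $\lceil b\rceil\delta_\tau\le 2b\delta_\tau$. $\square$

### 6.2 The Hard Instance

*Choosing two distances.* Suppose first that $\Gamma\ge4$. Take $x\le y_1$ with value at least $\Gamma/2$ in the definition of $\Gamma$. Decrease $y_1$, if necessary, until $M(y_1)\le(n/k)M(x)$. This does not lower the value. Let $y$ maximize $M(u)/u^2$ on $[x,y_1]$. Then $y>x$, so the left derivative satisfies $yM'_-(y)\ge2M(y)$.

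If $\Gamma<4$, take $x=y$ at a point where $yM'_-(y)=\Omega(M(y))$. Such a point exists by (1).

Rescale so that $y=1$ and $M(1)=1$. In both cases,
$$M(x)\ge k/n,\qquad x^2/M(x)\ge\Gamma/4,\qquad M'_-(1)=\Omega(1),\qquad M(u)\le u^2\ \text{ on }[x,1].$$

Let $f(s)=M(\sqrt s)$. Concavity of $g$ gives
$$f(s')-f(s)=\Omega(s'-s)\qquad\text{for }1/64\le s\le s'\le1.\tag{11}$$
Also, $f(s')=O(s')$ on $[(x/200)^2,1]$, and $f(s)\ge(s/s')^{p/2}f(s')$ for $s\le s'$. Hence
$$f(s')-f(s)=O(s'-s)\qquad\text{for }0\le s\le s',\quad (x/200)^2\le s'\le1.\tag{12}$$

*Parameters.* Choose a large constant $C_1$, and then a power of two $h_0\ge C_1$. Let $h$ be the largest power of two not exceeding $\max\{h_0,(n/k)M(x)\}$. If the constant $C$ of the theorem is large enough, then
$$kh\le n,\qquad nM(x)\le2kh,\qquad n/h\ge k/(h_0M(x)).\tag{13}$$
Put
$$\epsilon'=\max\{\epsilon,x^2/h\},\qquad z^2=C_1\epsilon'\le1,\qquad D=d-k-1 .$$
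Let $n'\ge n/2$ be the largest multiple of $kh$ not exceeding $n$. Rows beyond the first $n'$ are zero.

*The points.* Divide the $n'$ rows into blocks of size $h$, and the blocks into groups of $k$. An index $\tau$ specifies a group and a row of the $h\times h$ Hadamard matrix. There are $t=n'/k$ indices.

Let $U_\tau\in\mathbb R^{n'\times k}$ have one column for each block in the group, containing that Hadamard row divided by $\sqrt h$. The columns of all the $U_\tau$ form an orthonormal basis of $\mathbb R^{n'}$.

Choose $\tau$ uniformly. Draw $v_1,\dots,v_k$ and $g_1,\dots,g_{n'}$ independently from $N(0,I_D/D)$. A row $i$ in block $j$ of the chosen group, with Hadamard sign $\chi_i$, is
$$a_i=\chi_i\big(A_0\mathbf e_j,\ \pm\tfrac18,\ zv_j\big)+\big(0,\ 0,\ \tfrac x{100}g_i\big)\ \in\ \mathbb R^k\times\mathbb R\times\mathbb R^D .$$
Here $\mathbf e_j$ is a standard basis vector and $A_0=\mathrm{poly}(n/\epsilon)$ is large. Each sign of $1/8$ is used on half of the block. Every other row is $(0,0,xg_i/100)$.

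Since $D=\Omega(C\log n)$, standard Gaussian bounds give the following with probability $0.99$:

- All $\|g_i\|$ and $\|v_j\|$ lie in $[1/2,2]$.
- In each chosen block, the matrix with rows $g_i$ has squared operator norm $O(1+h/D)$.

Call such an instance *typical*.

For $\alpha\in\mathbb R$ and $\delta\in\mathbb R^D$, define
$$c_j(\alpha,\delta)=\sum_{i\in\text{block }j}f\Big((\pm\tfrac18-\alpha)^2+\big\|\delta+\tfrac x{100}\chi_ig_i\big\|^2\Big),\qquad c_j^*=\min_{|\alpha|\le1/2}c_j(\alpha,0).$$
This will be the cost of block $j$ when the subspace misses $zv_j$ by $\delta$.

**Lemma 6.2.** *On a typical instance, for all $\alpha$ and $\delta$,*
$$c_j(\alpha,\delta)\ge c_j^*+\Omega(h)\min\{\|\delta\|^2,1\}-O(h\epsilon').$$
*The constants do not depend on $C_1$ or $h_0$.*

*Proof.* If $|\alpha|>1/2$, then $c_j(\alpha,\delta)\ge hf(9/64)$, whereas $c_j^*\le c_j(0,0)\le hf(2/64)$. Apply (11).

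Now let $|\alpha|\le1/2$. We may assume $\delta\ne0$. Let $b_i$ be the argument of $f$ for row $i$ in $c_j(\alpha,0)$. Then $(x/200)^2\le b_i\le1/2$, and $b_i\ge1/64$ for at least half of the block. Put
$$\eta=\min\{\|\delta\|^2,1\}/2,\qquad \gamma_i=\langle g_i,\delta\rangle/\|\delta\|.$$
By the AM–GM inequality, the argument for row $i$ in $c_j(\alpha,\delta)$ is at least $b_i+\eta-x^2\gamma_i^2$. By (12), the row therefore contributes at least $f(b_i+\eta)-O(x^2\gamma_i^2)$.

We have $f(b_i+\eta)\ge f(b_i)$ for all rows, and by (11) the gap is $\Omega(\eta)$ for half of them. Finally,
$$x^2\sum_i\gamma_i^2=O(x^2+h/D)=O(h\epsilon').\qquad\square$$

### 6.3 Proof of Theorem 3.2

*The inputs.* The last $D$ columns of the instance form a matrix $G+Y_\tau$. Here $G$ has rows $xg_i/100$, and $Y_\tau=z\sqrt h\,U_\tau V$, where $V$ has rows $v_j$.

Let $X$ be uniform on $[0,q)^{n'\times D}$ for a large $q=\mathrm{poly}(nd)$. Alice holds $-X$ in these columns and zeros elsewhere. Bob knows $\tau$ and holds $(X+G+Y_\tau)\bmod q$, together with the first $k+1$ columns. With probability $0.99$ no entry wraps around, and the two matrices sum to the instance.

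Both players round their entries to multiples of some $\sigma=1/\mathrm{poly}(nd/\epsilon)$. By (1) and (2), this changes the cost of every subspace by at most a factor $1+O(\epsilon)$ and an additive $O(\epsilon)$. Dividing by $\sigma$ gives the required integer inputs.

Fix the shared randomness so that the protocol succeeds with probability at least $2/3$ on this distribution. Alice's $S$-bit message $\Pi$ is now a function of $X$. With probability at least $1/2$, the protocol succeeds, the instance is typical, and no entry wraps around. Assume these events.

*A good subspace reveals the hidden vectors.* Let $c_0\le nM(x)$ be the sum of $M(\|a_i\|)$ over rows outside the chosen group. Consider the subspace spanned by the vectors $(A_0\mathbf e_j,\alpha_j,zv_j)$, where $\alpha_j$ attains $c_j^*$. By (13), it costs at most
$$c_0+\sum_jc_j^*\le3kh.$$

Bob's output $F$ therefore costs $O(n)$. By (1), every point is within distance $\mathrm{poly}(n)$ of $F$, and so is each vector $(A_0\mathbf e_j,0,0)$. Hence $F$ is the graph of a linear map on the first $k$ coordinates, with operator norm $\mathrm{poly}(n)/A_0\le\epsilon$.

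Write a basis of $F$ as $(A_0\mathbf e_j,\hat\alpha_j,z\hat v_j)$ for $j=1,\dots,k$. Distances to this graph agree within $1\pm\epsilon$ with distances measured while holding the first $k$ coordinates fixed. Thus
$$\mathrm{cost}(F)=(1\pm O(\epsilon))\Big(c_0+\sum_jc_j\big(\hat\alpha_j,\ z(v_j-\hat v_j)\big)\Big).$$

The approximation guarantee and Lemma 6.2 now give
$$\sum_j\min\{z^2\|v_j-\hat v_j\|^2,1\}=O(k\epsilon').$$
Since $z^2=C_1\epsilon'\le1$ and $C_1$ is large, $\|v_j-\hat v_j\|\le1/10$ for at least half of the indices $j$.

*Counting information.* A fixed ball of radius $1/10$ has measure at most $e^{-D}$ under $N(0,I_D/D)$. So a guess independent of $V$ is this accurate with probability at most $2^ke^{-kD/2}\le e^{-kD/4}$. Bob achieves it with probability at least $1/2$. Data processing for relative entropy gives
$$I(V;\ \Pi,\,X+G+Y_\tau\mid\tau)\ge kD/8-\ln2=\Omega(kD).$$

The matrices $G_\tau=U_\tau U_\tau^{\mathsf T}G$ are independent and sum to $G$. The matrix $Y_\tau$ determines $V$ and has the law of $\sqrt b\,G_\tau$, where $b=10^4hz^2/x^2\ge1$. By Lemma 6.1, the same mutual information is at most $2bS/t=2bSk/n'$.

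Combining the two bounds, and using (13) and $x^2/M(x)\ge\Gamma/4$,
$$S=\Omega\Big(\frac{nDx^2}{h\epsilon'}\Big)=\Omega\Big(D\min\Big\{n,\frac{nx^2}{h\epsilon}\Big\}\Big)=\Omega\Big(d\min\Big\{n,\frac{\Gamma k}\epsilon\Big\}\Big).\qquad\square$$
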